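# How Far Slicing Can Go: Exact Rates for Sliced Wasserstein Tests over Smoothness Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power of sliced Wasserstein (SW) permutation tests against smooth alternatives. Tran and Schreuder (2025) proved that the SW test is minimax optimal when separation is measured by the SW distance itself. They left open the case of smoothness classes and the effect of other slicing strategies. For densities on $[0,1]^d$ whose difference has Sobolev smoothness $s$, we find the exact $L^1$ and $L^2$ separation rates of their test, for every transport order. The test is never minimax: its rate is at best $n^{-s/(2s+2d)}$, whereas the optimal rate is $n^{-2s/(4s+d)}$. At order one, reweighting or optimizing the directions improves this only to $n^{-s/(2s+d+2)}$. Our main result covers nonlinear slices of any shape. With $L\le n$ bounded, non-degenerate slices chosen independently of the data, the best possible rate at order one is $(n\sqrt L)^{-s/(2s+d)}\vee n^{-2s/(4s+d)}$. In particular, a budget of $n$ slices can be made minimax optimal if and only if $s\ge d/4$.

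## 1 INTRODUCTION

Two-sample tests are often used to validate simulators and generative models. Given real data from $\mu$ and synthetic data from $\nu$, one tests
$$\mathcal H_0:\mu=\nu\quad\text{against}\quad\mathcal H_1:\mu\ne\nu,$$
and trusts the model if the test accepts. The value of this check depends on how large a discrepancy can go unnoticed.

The sliced Wasserstein distance is attractive here because it only requires one-dimensional transport problems. Tran and Schreuder (2025) showed that its permutation test, with $L\asymp n$ random directions, detects every boundedly supported pair with $\operatorname{SW}_p^p(\mu,\nu)\ge Cn^{-1/2}$. They also showed that no test does better.

This guarantee is expressed in the test's own metric. Tuned kernel tests are also optimal in an external one, the $L^2$ distance between smooth densities. Tran and Schreuder close by asking for optimality over smoothness classes, and by proposing adaptive, non-uniform and generalized slicing.

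We answer the first question negatively and determine how much each proposal can recover. The table gives the rates for $p=1$, $d\ge2$ and separation in $L^1$.

| Slices | Separation rate | Result |
|---|---|---|
| Uniform linear (the original test) | $n^{-s/(2s+2d)}$ | Theorem 1 |
| Best non-uniform or adaptive linear | $n^{-s/(2s+d+2)}$ | Theorem 3 |
| Best fixed law of nonlinear slices | $n^{-s/(2s+d)}$, up to logarithms | Corollary 7 |
| Best $L\le n$ tuned nonlinear slices | $(n\sqrt L)^{-s/(2s+d)}\vee n^{-2s/(4s+d)}$ | Corollary 6 |
| Best of all tests | $n^{-2s/(4s+d)}$ | Known |

The main technical contribution is the lower bound for nonlinear slices. It cannot follow from a loss of information, since a single measurable slice may be injective. We show instead that, for a suitable alternative, a permuted statistic exceeds the observed one with probability bounded away from zero.

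Section 2 gives the setting, Section 3 reviews earlier work, and Section 4 describes the tests. Section 5 states the results and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Problem setup

We observe independent i.i.d. samples $Y_1,\dots,Y_n\sim\mu$ and $Z_1,\dots,Z_n\sim\nu$, with empirical measures $\widehat\mu,\widehat\nu$. The laws have densities $f,g$ on $\mathcal X=[0,1]^d$. Write $\Delta=f-g$, extended by zero to $\mathbb R^d$. For $s>0$ and $M\ge2$, let
$$\mathcal F=\{(f,g):\ f,g\le M,\ \|\Delta\|_{H^s}\le1\},\qquad \|\Delta\|_{H^s}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\widehat\Delta(\xi)|^2d\xi .$$
Separation is measured by $\|\Delta\|_r$ with $r\in\{1,2\}$.

### 2.2 Sliced Wasserstein statistics

Given real-valued *slices* $\phi_1,\dots,\phi_L$ on $\mathcal X$, drawn independently of the data, set
$$T=\frac1L\sum_{\ell=1}^L\operatorname W_p^p(\phi_{\ell\#}\widehat\mu,\phi_{\ell\#}\widehat\nu).\tag{1}$$
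The original test uses $\Pi^{\theta_\ell}=\langle\theta_\ell,\cdot\rangle$, with i.i.d. directions from the uniform law $\sigma$ on $\mathbb S^{d-1}$. Following Kolouri et al. (2019), we also allow nonlinear slices. A *slicing scheme* is any joint law of $L$ measurable maps $\mathcal X\to[0,1]$. It may depend on $n$ and $s$.

To describe non-uniform and adaptive linear slicing, fix a nonempty family $\mathcal T$ of probability measures on the sphere and set
$$T_{\mathcal T}=\sup_{\tau\in\mathcal T}\int\operatorname W_1(\Pi^\theta_\#\widehat\mu,\Pi^\theta_\#\widehat\nu)\,\tau(d\theta).\tag{2}$$
A singleton gives non-uniform slicing. The family of all measures gives the max-sliced distance (Deshpande et al., 2019).

### 2.3 Minimax optimality

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The separation radius of a level-$\alpha$ test is
$$\rho^*=\inf\Big\{\rho:\ \sup_{(f,g)\in\mathcal F,\ \|\Delta\|_r\ge\rho}\mathbb P(\text{accept})\le\beta\Big\}.$$
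Its minimum over all tests has order $n^{-2s/(4s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018).

## 3 RELATED WORK

**Testing over smoothness classes.** Binned and tuned kernel tests attain the minimax rate under permutation calibration (Kim et al., 2022; Schrab et al., 2023). Balasubramanian et al. (2021) showed that fixed kernels are suboptimal, and Corollary 7 is an analogue for slicing. Gerber, Jiang, Polyanskiy and Sun (2023) compared total variation with half-space and energy distances on Sobolev classes, and deduced a similar suboptimality for testing.

**Comparison inequalities.** Bobkov and Götze (2024), Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026) studied the optimal exponents relating Wasserstein distances to their sliced versions. Our analysis of linear slices uses the same Fourier approach. The idea of hiding a discrepancy in thin slabs with different normals is also present in that literature, notably in Niles-Weed and Shkrob. We need versions with Sobolev constraints and strong norms, and we then derive bounds on power.

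**Random compression.** Random partitions of the domain are a standard tool in communication-constrained testing (Acharya et al., 2020), and we borrow them for our upper bound. Lower bounds in that field rest on a bit budget, which slices do not have. Differences of absolute count discrepancies were used for closeness testing by Diakonikolas et al. (2021), on disjoint bins. Our sets overlap arbitrarily.

**Wasserstein permutation tests.** Tran and Schreuder (2025) and Maillard and Saumard (2026) give power guarantees for the sliced and unsliced tests, each in its own metric. We know of no earlier exact rate for the SW test over a smoothness class, and of no earlier lower bound on its separation rate for nonlinear slices.

## 4 PERMUTATION TEST WITH GENERAL SLICES

### 4.1 Permutation procedure

Fix $B$ with $\alpha(B+1)\ge1$. Draw uniform permutations $\pi_1,\dots,\pi_B$ of the pooled sample, and let $T^{\pi}$ be the statistic recomputed after applying $\pi$. The slices in (1) are kept, while the supremum in (2) is recomputed. The test rejects when
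$$1+\#\{b:T^{\pi_b}\ge T\}\le\alpha(B+1).$$
This is the rule in Algorithm 1 of Tran and Schreuder. It has level $\alpha$ by exchangeability.

### 4.2 Random colourings

A *random colouring at resolution $k$* splits $\mathcal X$ into $k^d$ equal cubes and assigns an independent fair bit to each. It is a $\{0,1\}$-valued slice, so (1) does not depend on $p$. Only occupied cubes need a colour. After binning, the test therefore costs $O(LnB)$ operations.

## 5 THEORETICAL ANALYSIS

All statements hold for sufficiently large $n$. Constants may depend on the fixed parameters, including $d$, but not on $n$ or $L$.

### 5.1 Power with uniform linear slices

Put $a=0$ if $r=1$ and $a=\min(s,1/2)$ if $r=2$. Define
$$\gamma=p(s+1)+(d-1)\max(1,p/2)+a(2-p)_+ .$$

**Theorem 1 (Exact rate of the SW test).** For every $d\ge1$, $p\ge1$ and $L\ge n$, the test of Tran and Schreuder satisfies
$$\rho^*\asymp n^{-s/(2\gamma)}.$$

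The exponent $\gamma$ increases with $p$. For $p=1$ the $L^1$ rate is $n^{-s/(2s+2d)}$, and for $p=2$ both rates are $n^{-s/(4s+2d+2)}$. All of these are slower than the density estimation rate $n^{-s/(2s+d)}$. For $p=1$, the hard pairs are smooth perturbations of the uniform density.

For rough alternatives, slicing is even worse than using the full Wasserstein distance.

**Corollary 2.** Let $r=1$, $d\ge3$ and $s<d/(d-2)$. The permutation test based on the unsliced distance $\operatorname W_1$ has a polynomially smaller separation radius than every test in Theorem 1.

### 5.2 Power with adaptive linear slices

**Theorem 3 (Limit of linear slicing).** Let $d\ge2$. For every fixed family $\mathcal T$, the test based on (2) satisfies
$$\rho^*\ge c\,n^{-s/(2s+d+2)}.$$
The max-sliced test attains this rate.

### 5.3 Minimax optimality with nonlinear slices

Define the *effective number of slices*
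$$L_*=\Big(\frac1{L^2}\sum_{\ell,\ell'}\operatorname{Cov}(\phi_\ell,\phi_{\ell'})^2\Big)^{-1},$$
where covariances are taken under the uniform law on $\mathcal X$. If the slices have average variance at least $v$, the diagonal terms give $L_*\le L/v^2$.

**Theorem 4 (Lower bound for arbitrary slices).** Let $p=1$ and $\Lambda\ge1$. There are $c_0=c_0(\Lambda)>0$ and $c=c(\Lambda,s,d)>0$ with the following property. Suppose a slicing scheme satisfies $\mathbb P(L_*\le N)\ge1/\Lambda$ for some $1\le N\le\Lambda n$. Then there is a pair in $\mathcal F$ with
$$\|\Delta\|_2\ge\|\Delta\|_1\ge c\,(n\sqrt N)^{-s/(2s+d)}$$
on which the Type II error is at least $\max(c_0^B,\ c_0-\alpha)$.

Random colourings match this bound. Set
$$\rho_{n,L}=(n\sqrt L)^{-s/(2s+d)}\vee n^{-2s/(4s+d)}.$$

**Theorem 5 (Upper bound).** There is $L_0=L_0(\alpha,\beta)$ such that, for all $L\ge L_0$, the test with $L$ independent random colourings at resolution $\lfloor\rho_{n,L}^{-1/s}\rfloor$ satisfies $\rho^*\le C\rho_{n,L}$.

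**Corollary 6 (Optimal trade-off).** Let $p=1$ and $0<v<1/4$, and let $\beta$ be smaller than a positive constant depending on $v,\alpha,B$. Consider all schemes whose slices have average variance at least $v$ with probability at least $1/2$. If $L\ge L_0$, and either $L\le n$ or $s\ge d/4$, then
$$\inf_{\text{schemes}}\rho^*\asymp\rho_{n,L}.$$

Thus, for $s\ge d/4$, order $n^{2d/(4s+d)}$ slices are necessary and sufficient for minimax optimality. For $s<d/4$, no such scheme with $n$ slices is minimax.

A practical appeal of the SW test is that it needs no tuning. The next result shows that this rules out minimax optimality.

**Corollary 7 (Tuning is necessary).** Let $p=1$ and let the slices be i.i.d. from a law that does not depend on $n$. If $\beta$ is small enough, depending on this law and on $B$, then $\rho^*\ge cn^{-s/(2s+d)}$ for every $L$. Conversely, one such law gives $\rho^*\le C(n/\log^4n)^{-s/(2s+d)}$ for all $s>0$ and $L\ge n$.

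## 6 CONCLUSION

The optimality of the SW test does not extend to smoothness classes, and optimizing linear directions does not restore it. Tuned nonlinear slices do restore it, and we determined how many are needed when $s\ge d/4$.

Our results concern equal sample sizes and fixed dimension. Theorems 3 and 4 treat $p=1$. Theorem 4 keeps the Type II error away from zero, but does not show that the power falls to $\alpha$. When $s<d/4$ and $L\gg n$, we prove a matching lower bound only for balanced slices (Remark E.1). Nonlinear slices learned from the data are outside our scope. They lead to classifier tests, which can be nearly minimax (Gerber, Han and Polyanskiy, 2023).

---

# Supplementary Material

## OVERVIEW

Section A reduces power to a comparison with one permutation. Section B studies projections of smooth functions, and Section C proves the results on linear slices. Section D computes moments for general slices, and Section E proves the results of Section 5.3.

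We use three classical facts.

- **(F1)** Half-spaces form a Donsker class. For $k$ fixed points and independent signs, the expected supremum of the signed count over half-spaces is at most $C\sqrt k$ (van der Vaart and Wellner, 1996).
- **(F2)** A continuous seminorm of a centred Gaussian vector in a separable Banach space is either almost surely zero or has no atoms (Tsirelson, 1975).
- **(F3)** A sum of independent Bernoulli variables with mean $m$ and variance $b^2$ has point probabilities within $C/b^2$ of the $\mathcal N(m,b^2)$ density, with $C$ absolute (Platonov's local limit theorem; see Pitman, 1997).

## A REDUCTION TO ONE PERMUTATION

Let $\mathfrak p=\mathbb P(T^\pi\ge T)$ for one uniform permutation $\pi$.

**Lemma A.1.** The Type II error lies between $\max(\mathfrak p^B,\mathfrak p-\alpha)$ and $2\mathfrak p/\alpha$.

*Proof.* Let $R=\#\{b:T^{\pi_b}\ge T\}$ and $\omega=\lfloor\alpha(B+1)\rfloor$. The test accepts exactly when $R\ge\omega$, and $\mathbb ER=B\mathfrak p$. Markov's inequality gives the upper bound. Conditioning on the data and slices, Jensen's inequality gives $\mathbb P(R=B)\ge\mathfrak p^B$. Finally, $B\mathfrak p\le\omega-1+B\,\mathbb P(R\ge\omega)$ and $\omega-1\le\alpha B$. ∎

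A permutation moves $j$ of the $Y$'s and $j$ of the $Z$'s to the other group. The number $j$ has mean $n/2$ and variance at most $n/4$. Given $\pi$, relabel the $Z$'s so that both moved sets have the same index set $J$, and let $I$ be its complement. Then
$$n(\widehat\mu-\widehat\nu)=U+V,\qquad n(\widehat\mu^\pi-\widehat\nu^\pi)=U-V,\tag{3}$$
where $U=\sum_{i\in I}(\delta_{Y_i}-\delta_{Z_i})$ and $V=\sum_{i\in J}(\delta_{Y_i}-\delta_{Z_i})$ are independent.

**Lemma A.2.** The power is at least $1-\beta$ in each of the following cases, for a large enough $C_1$.

1. The statistic is (1), with $L\ge n$ uniformly bounded i.i.d. slices, and $\mathcal S:=\mathbb E_\phi\operatorname W_p^p(\phi_\#\mu,\phi_\#\nu)\ge C_1n^{-1/2}$.
2. The statistic is $\mathcal N(\widehat\mu-\widehat\nu)$ and $\mathcal S:=\mathcal N(\mu-\nu)\ge C_1n^{-e}$. Here $e\le1/2$, and $\mathcal N$ is a seminorm, bounded on differences of probability measures, such that $\mathbb E\mathcal N(\widehat P_k-P)\le Ck^{-e}$ for all laws $P$ on $\mathcal X$ and all sample sizes $k$.

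For linear slices, the first case is the power theorem of Tran and Schreuder.

*Proof.* In the first case, convexity gives $\mathbb ET\ge\mathcal S$, and the Efron–Stein inequality gives $\operatorname{Var}T\le C/n$. For every set $A$,
$$\mathbb E\big(U(A)-V(A)\big)^2\le n+\mathbb E(n-2j)^2\le2n.$$
Since $\operatorname W_p^p\le C\operatorname W_1$, and $\operatorname W_1$ is the $L^1$ distance between distribution functions, $\mathbb ET^\pi\le Cn^{-1/2}$.

In the second case, centring $U$ and $V$ in (3) gives $\mathbb E|T-\mathcal S|\le Cn^{-e}$ and $\mathbb ET^\pi\le Cn^{-e}$.

In both cases $\mathfrak p\le\mathbb P(T\le\mathcal S/2)+\mathbb P(T^\pi\ge\mathcal S/2)\le\alpha\beta/2$. Apply Lemma A.1. ∎

## B PROJECTIONS OF SMOOTH FUNCTIONS

Let $R_\theta u$ be the density of the projection of $u(x)\,dx$ in direction $\theta$. For functions supported in a fixed bounded set,
$$\|R_\theta u\|_q\le C\|u\|_q,\qquad \widehat{R_\theta u}(\omega)=\widehat u(\omega\theta),\qquad R_\theta\partial_iu=\theta_i(R_\theta u)'.\tag{4}$$
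Put $H_\theta(t)=\int_{-\infty}^tR_\theta\Delta$, which vanishes for $|t|>\sqrt d$. We write $\|H\|_p$ for the norm in $L^p(\sigma\otimes dt)$.

**Lemma B.1.** If $(f,g)\in\mathcal F$ and $\|\Delta\|_r=2h^s$, then
$$\operatorname{SW}_p^p(\mu,\nu)\ge c\|H\|_p^p\ge c'h^\gamma,\qquad \sup_\theta\|H_\theta\|_1\ge ch^{s+(d+2)/2}.$$
If $r=1$, then also $\operatorname W_1(\mu,\nu)\ge ch^{s+1}$.

*Proof.* Take $G=\operatorname{sgn}\Delta$ if $r=1$, and $G=\Delta/\|\Delta\|_2$ if $r=2$. Then $\|G\|_2\le1$ and $\langle\Delta,G\rangle=2h^s$.

Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\widehat G_h(\xi)=\chi(h|\xi|)\widehat G(\xi)$. The Sobolev bound gives $\langle\Delta,G_h\rangle\ge h^s$. When $r=1$, the function $G_h$ is $C/h$-Lipschitz, which proves the last claim.

Plancherel's formula in polar coordinates gives
$$h^s\le\langle\Delta,G_h\rangle=\iint H_\theta\Phi_\theta\,dt\,d\sigma,\qquad \Phi_\theta=k_h*R_\theta G,$$
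where $\widehat k_h(\omega)$ is a constant multiple of $i\omega|\omega|^{d-1}\chi(h\omega)$. This multiplier is $C^1$ with compact support. By scaling, $\|k_h\|_1\le Ch^{-d}$ and $\|k_h\|_2\le Ch^{-d-1/2}$. Hence
$$\|\Phi\|_2\le Ch^{-(d+1)/2},\qquad \|\Phi\|_\infty\le Ch^{-d}\min(\|G\|_\infty,h^{-1/2})\le Ch^{-d-a}.$$
The first bound uses Plancherel's formula again. The second uses $\|G\|_\infty\le Mh^{-s}$ when $r=2$.

For $p\le2$ with conjugate exponent $p'$,
$$\|\Phi\|_{p'}^p\le\|\Phi\|_2^{2p-2}\|\Phi\|_\infty^{2-p}\le Ch^{-(p+d-1)-a(2-p)}.$$
Hölder's inequality gives $\|H\|_p^p\ge ch^\gamma$. For $p>2$, use $\|H\|_p\ge c\|H\|_2$. Since $\widehat\Phi_\theta$ is supported in $[-2/h,2/h]$, we also have $\|\Phi_\theta\|_\infty\le Ch^{-1/2}\|\Phi_\theta\|_2$. This gives the bound on $\sup_\theta\|H_\theta\|_1$.

It remains to compare $H$ with transport, by the argument of Loeper (2006). The projected densities are bounded by a constant, and so are the densities obtained by interpolating their quantile functions linearly. Integrating along this interpolation gives
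$$\Big|\int u'H_\theta\Big|\le C\|u'\|_{p'}\operatorname W_p(\Pi^\theta_\#\mu,\Pi^\theta_\#\nu)$$
for smooth $u$. Duality finishes the proof. ∎

**Lemma B.2.** Fix a ball $\mathcal B\subset\mathcal X$. For small $h$, there is $\Delta\in C_c^\infty(\mathcal B)$ with zero integral such that
$$\|\Delta\|_{H^s}\le1,\qquad |\Delta|\le\tfrac12,\qquad ch^s\le\|\Delta\|_r\le\|\Delta\|_2\le Ch^s,\tag{5}$$
and $\|H\|_p^p\le Ch^\gamma$. If $d\ge2$, there is another such function satisfying (5) and $\sup_\theta\|H_\theta\|_1\le Ch^{s+(d+2)/2}$.

*Proof.* Take the origin at the centre of $\mathcal B$. All cutoffs below are fixed nonzero smooth functions with small enough support. Sobolev bounds follow by differentiation at integer orders and by interpolation between them.

*Parallel slabs ($p\le2$).* Write $x=(x_1,x')$. For $\zeta_0\in C_c^\infty(0,1)$ and an integer $1\le k\le c/h$, put
$$u(x)=\zeta(x')\sum_{i=0}^{k-1}\zeta_0(x_1/h-i),\qquad P=(h\partial_1)^{d+1}u .$$
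Then $|P|\le C$, $\|P\|_q^q\asymp kh$ for finite $q$, and $\|P\|_{H^s}\le Ch^{-s}(kh)^{1/2}$.

By (4), the projected distribution function of $P$ is $H_\theta[P]=h\theta_1R_\theta(h\partial_1)^du$. Moreover, $\theta_i^dR_\theta\partial_1^du=\theta_1^dR_\theta\partial_i^du$ for $i\ge2$. Therefore
$$\|H_\theta[P]\|_p\le Ch\,(kh)^{1/p}\min(1,h/|\theta'|)^d.\tag{6}$$
Integration over the sphere gives $\|H[P]\|_p^p\le Ch^{p+d-1}kh$. Choose $kh\asymp h^{2a}$ and $\Delta=ch^{s-a}P$.

*A chirp ($p>2$).* Put $u(x)=\zeta(x)\cos(|x|^2/h)$ with $\zeta$ radial, and $\Delta=ch^{s+1}\partial_1u$. Then (5) holds, because $h\partial_1u=-2x_1\zeta\sin(|x|^2/h)+O(h)$.

On the hyperplane $\langle\theta,x\rangle=t$, the phase is $(t^2+|y|^2)/h$ with $y\in\mathbb R^{d-1}$. Stationary phase gives $|R_\theta u|\le Ch^{(d-1)/2}$ uniformly. Thus $|H_\theta|\le Ch^{s+(d+1)/2}$, as required.

*Slabs in all directions ($d\ge2$).* Choose $K\asymp h^{1-d}$ directions that are $h$-separated up to sign. For each, take the function $P$ with $k=1$ and rotate it to have that normal. Translate it by an independent uniform point of a small fixed ball, and multiply it by an independent sign. Let $S$ be the sum of these functions $P_i$.

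At most $C2^{m(d-1)}$ normals lie within $2^mh$ of $\pm\theta$. Hence (6) gives $\sup_\theta\|H_\theta[S]\|_1\le Ch^2$ for every realization.

Put $\kappa=Kh\asymp h^{2-d}\ge c$. For each $x$ and $q\ge 2$, we have $\mathbb E|P_i(x)|^q\le C_qh$. Orthogonality and Rosenthal's inequality give
$$\mathbb E\|S\|_2^2\asymp\kappa,\qquad \mathbb E\|S\|_{H^s}^2\le Ch^{-2s}\kappa,\qquad \mathbb E\|S\|_q^q\le C_q\kappa^{q/2}.$$
Fix $q>\max(4,d^2/s)$. Hölder's inequality gives $\mathbb E\|S\|_1\ge c\sqrt\kappa$. By the Paley–Zygmund and Markov inequalities, some realization satisfies
$$\|S\|_1\ge c\sqrt\kappa,\qquad \|S\|_q\le C\sqrt\kappa,\qquad \|S\|_{H^s}\le Ch^{-s}\sqrt\kappa.$$
Set $\Delta=ch^s\kappa^{-1/2}S$. Its Lipschitz constant is at most $Ch^{-d}$, so $\|\Delta\|_\infty^{q+d}\le C\|\Delta\|_q^q\,h^{-d^2}\to0$. All the claims follow. ∎

## C PROOFS FOR LINEAR SLICES

### C.1 Upper bounds and Corollary 2

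Lemmas A.2 and B.1 give the upper bound in Theorem 1. They also give the max-sliced upper bound, since symmetrization and (F1) allow $e=1/2$.

For the unsliced distance and $d\ge3$, one may take $e=1/d$ (Fournier and Guillin, 2015). Lemma B.1 then gives $\rho^*\le Cn^{-s/(d(s+1))}$. Corollary 2 follows, because $d(s+1)<2s+2d$ exactly when $s<d/(d-2)$.

### C.2 Lower bounds

Suppose a lower bound fails along a subsequence. Choose $h=h_n$ so that $h^s$ is much larger than $\rho^*$ and much smaller than the claimed rate. Take the corresponding $\Delta$ from Lemma B.2. It suffices to find $\nu$ such that the power against $(\nu+\Delta,\nu)$ is at most $\alpha+o(1)$.

**The case $p=1$.** Let $\nu$ be uniform, and write $T_{\mathcal T}=\mathcal N(\widehat\mu-\widehat\nu)$. The seminorm $\mathcal N$ is bounded by a constant times the supremum over half-spaces. For Theorem 1, take $\mathcal T=\{\sigma\}$. In both theorems, our choice gives $\sqrt n\,\mathcal N(\mu-\nu)\to0$.

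Couple each $Y_i$ with $Y_i^0\sim\nu$ so that they differ with probability $\|\Delta\|_1/2$. Let $T_0^\pi$ be the statistic computed from the resulting null sample. Symmetrization and (F1), applied to the indices where the samples differ, give for every $\pi$
$$\sqrt n\,\mathbb E|T^\pi-T_0^\pi|\le\sqrt n\,\mathcal N(\mu-\nu)+C\|\Delta\|_1^{1/2}\to0.$$

By (3) and (F1), $\sqrt n(T_0,T_0^{\pi_b})$ converges in law to $(\mathcal N(\mathbb G),\mathcal N(\mathbb G'))$, where $\mathbb G,\mathbb G'$ are independent copies of a centred Gaussian process. Since $\mathbb E\mathcal N(\mathbb G)>0$, (F2) shows that these limits almost surely differ. The two tests therefore agree with probability tending to one, and the null test rejects with probability at most $\alpha$.

Finally, replacing $\sigma$ by $L\ge n$ sampled directions adds a conditionally centred error. Its variance is at most $L^{-1}\mathbb E\int\operatorname W_1^2\,d\sigma=o(1/n)$, so the conclusion is unchanged.

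**The case $p>1$.** Let $\nu_1,\nu_2$ be uniform on the boxes $\mathcal X_1=\{x\in\mathcal X:x_1\le1/3\}$ and $\mathcal X_2=\{x\in\mathcal X:x_1\ge2/3\}$. Put $\nu_{[x]}=x\nu_1+(1-x)\nu_2$ and $\nu=\nu_{[1/2]}$. Take $\mathcal B$ with closure in the interior of $\mathcal X_1$. We have $\|H\|_p^p=o(n^{-1/2})$.

Let $\mathsf d$ be the pseudometric whose $p$th power is (1). We use two facts about laws on the line. First, $\operatorname W_p^p\le\operatorname W_\infty^{p-1}\operatorname W_1$. Second, if laws on a compact interval converge weakly to a law with full support there, then they converge in $\operatorname W_\infty$.

*Step 1.* Consider either group, before or after a permutation. Let $\widehat\lambda$ be its empirical measure and $x=\widehat\lambda(\mathcal X_1)$. We claim that $\mathsf d(\widehat\lambda,\nu_{[x]})^p=o_P(n^{-1/2})$.

Condition on the permutation and on the box containing each point. With probability tending to one, each box contains at least $n/3$ points of the group. Those in $\mathcal X_1$ are independent, with average law $\bar\nu=\nu_1+2t\Delta$ for some $t\in[0,1]$.

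In each direction, their empirical measure and $\bar\nu$ satisfy $\mathbb E\operatorname W_1^2\le C/n$ and $\operatorname W_\infty\to0$ in probability. By Cauchy–Schwarz and dominated convergence, the expected value of $\mathsf d^p$ between them is $o(n^{-1/2})$. The same argument applies in $\mathcal X_2$.

The monotone map from $\Pi^\theta_\#\bar\nu$ to $\Pi^\theta_\#\nu_1$ preserves the interval $\Pi^\theta(\mathcal B)$ and is the identity outside it. The projected density of $\nu_1$ is bounded below on this interval, so the displacement is at most $C|H_\theta|$. Hence $\mathbb E\,\mathsf d(\bar\nu,\nu_1)^p\le C\|H\|_p^p$. The claim follows from the triangle inequality and the joint convexity of $\operatorname W_p^p$.

*Step 2.* Let $\operatorname{gap}(\theta)$ be the distance between the two projected boxes, and let $x,y\to1/2$. In the monotone coupling of the projections of $\nu_{[x]}$ and $\nu_{[y]}$, a mass $|x-y|$ crosses the gap, if there is one, and travels $\operatorname{gap}(\theta)+o(1)$. All other mass travels $o(1)$. Since $\operatorname W_1\le C|x-y|$, dominated convergence and the law of large numbers give
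$$\mathsf d(\nu_{[x]},\nu_{[y]})^p=(\bar c+o_P(1))|x-y|,\qquad \bar c=\int\operatorname{gap}^p\,d\sigma>0.$$

*Step 3.* By the triangle inequality, for the identity and for each $\pi_b$,
$$\sqrt n\,T^\pi=\bar c\sqrt n\,\big|\widehat\mu^\pi(\mathcal X_1)-\widehat\nu^\pi(\mathcal X_1)\big|+o_P(1).$$
The $2n$ box indicators are i.i.d. fair bits. The leading terms are therefore exchangeable, and by (3) the observed term and each permuted term converge jointly to independent half-normal variables. The power is thus at most $\alpha+o(1)$. This completes the proofs of Theorems 1 and 3. ∎

## D MOMENTS FOR GENERAL SLICES

Let $p=1$. Fix the slices and a permutation with $n/3\le j\le2n/3$. This event has probability at least $1-9/n$. Let $w$ be the law of the set $A=\{\phi_\ell\le t\}$ for uniform $\ell\in\{1,\dots,L\}$ and $t\in[0,1]$. By (3),
$$D:=n(T-T^\pi)=\int\psi_A\,w(dA),\qquad \psi_A=|U(A)+V(A)|-|U(A)-V(A)|.$$

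The variables $\xi_i=\mathbf 1_A(Y_i)-\mathbf 1_A(Z_i)$ are i.i.d. in $\{-1,0,1\}$. Define
$$\Delta_A=\mathbb E\xi_i,\qquad q_A=\mathbb E\xi_i^2,\qquad b_A=\sqrt{nq_A},\qquad x_A=\frac{n\Delta_A^2}{q_A},\qquad \bar x_A=x_A\wedge1.$$
Sets with $q_A=0$ contribute nothing and are omitted. Let $\operatorname{cor}(A,A')$ be the larger of the absolute correlations of $\mathbf 1_A$ and $\mathbf 1_{A'}$ under $\mu$ and under $\nu$. A correlation with a constant is taken to be zero.

**Lemma D.1.** With absolute constants:

1. $0\le\mathbb E\psi_A\le Cb_Ax_A$.
2. If $b_A\ge1$, then $\mathbb E\psi_A\ge cb_A\min(x_A,\sqrt{x_A})$.
3. $\operatorname{Var}D\le C(\varsigma^2+\varsigma\bar m)$, where
$$\varsigma^2=\iint b_Ab_{A'}\operatorname{cor}(A,A')^2\,w(dA)\,w(dA'),\qquad \bar m=\int b_A\bar x_A\,w(dA).$$

*Proof.* Drop $A$ from the notation, and assume $\Delta\ge0$ by symmetry. The $\chi^2$ divergence of the law of $\xi_i$ from its symmetrization is $\Delta^2/q$. By Pinsker's inequality, the law of $(\xi_i)_{i\le n}$ is within total variation distance $\sqrt{\bar x}$ of a law invariant under all sign changes.

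*Means.* Put $d_U(t)=\mathbb P(U\ge t)-\mathbb P(U\le-t)$, and define $d_V$ likewise. Since $\psi=2\operatorname{sgn}(UV)\min(|U|,|V|)$,
$$\mathbb E\psi=2\sum_{t\ge1}d_U(t)\,d_V(t).$$
With $\vartheta=(q-\Delta)/(q+\Delta)\le e^{-\Delta/q}$, we have $\mathbb P(V=-t)=\vartheta^t\,\mathbb P(V=t)$. Thus
$$d_V(t)=\mathbb E\big[(1-\vartheta^V)\mathbf 1\{V\ge t\}\big]\ge0,$$
and the same holds for $U$. Now $\sum_td_U(t)=\mathbb EU\le b\sqrt x$ and $d_V(t)\le2\sqrt x$. This proves the first claim.

If $b\ge1$, then $\mathbb EV^2\asymp b^2(1+x)$ and $\mathbb EV^4\le C(\mathbb EV^2)^2$. The Paley–Zygmund inequality and $d_V\ge0$ give $\mathbb P(V\ge t_0)\ge c$ for $t_0=\lceil cb\sqrt{1+x}\rceil$. Since $b\Delta/q=\sqrt x$, it follows that $d_V(t)\ge c\sqrt{\bar x}$ for $t\le t_0$. The same holds for $U$, which proves the second claim.

*Variance.* Expand $\psi_A$ in the orthonormal basis of products of the standardized bits $\mathbf 1_A(Y_i)$ and $\mathbf 1_A(Z_i)$. By the Efron–Stein inequality, the nonconstant terms have total squared norm at most $4b^2$.

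For $z\in\{-1,0,1\}$, write
$$\mathbb E[\psi\mid\xi_i=z]=\mathbb E|S'+z|-\mathbb E|S''+z|,$$
where $S'$ and $S''$ are two signed sums of the other $\xi_k$. Their laws are within total variation distance $2\sqrt{\bar x}$. The conditional expectation therefore differs from its value at $z=0$ by at most $4|z|\sqrt{\bar x}$. Summing the variances over $i$, the terms of degree one have squared norm at most $Cb^2\bar x$.

Basis elements for $A$ and $A'$ are orthogonal unless they involve the same observations. If they involve the same $k$ observations, their inner product is at most $\operatorname{cor}(A,A')^k$ in absolute value. Hence
$$|\operatorname{Cov}(\psi_A,\psi_{A'})|\le Cb_Ab_{A'}\Big(\operatorname{cor}(A,A')\sqrt{\bar x_A\bar x_{A'}}+\operatorname{cor}(A,A')^2\Big).$$
Integrate and apply Cauchy–Schwarz. ∎

## E PROOFS FOR NONLINEAR SLICES

### E.1 Proof of Theorem 4

We construct an alternative under which $\mathbb ED$ is small, while $\mathbb E|D|$ is comparable to $\|D\|_2$. This forces $D$ to be negative with probability bounded below. From Step 2 on, constants depend only on $\Lambda$.

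**Step 1: the alternative.** Let $\nu$ be uniform. Split $\mathcal X$ into cubes of side $h=1/k$ with corners $z_i$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with zero integral. For signs $\eta_i$, consider Ingster's perturbation
$$\Delta(x)=c_1h^s\sum_i\eta_i\,\zeta\big((x-z_i)/h\big).$$
For small $c_1$, we have $|\Delta|\le1/2$, $(1+\Delta,1)\in\mathcal F$ and $\|\Delta\|_1\asymp h^s$. Also, $q_A$ is within absolute factors of both $\operatorname{Var}_\mu\mathbf 1_A$ and $\operatorname{Var}_\nu\mathbf 1_A$.

For independent uniform signs, $\mathbb E_\eta\Delta_A^2\le Ch^{2s+d}\nu(A)$. Applying this to $A^c$ as well gives $\mathbb E_\eta x_A\le Cnh^{2s+d}$. We can therefore fix signs for which $m:=\int b_Ax_A\,w(dA)$ has expectation at most $Cn^{3/2}h^{2s+d}$ over the slices.

Let $\epsilon\le1/4$ be chosen at the end, and take $k=\lceil C_\epsilon(n\sqrt N)^{1/(2s+d)}\rceil$. By Markov's inequality, the slices satisfy
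$$L_*\le N,\qquad m\le\epsilon\sqrt{n/N}\tag{7}$$
with probability at least $1/(2\Lambda)$. Condition on such slices and on a permutation as in Section D.

**Step 2: the noise level.** For a nonnegative weight $u=(u_A)$ and $P\in\{\mu,\nu\}$, define
$$\|u\|_P^2=\iint u_Au_{A'}\operatorname{Cov}_P(\mathbf 1_A,\mathbf 1_{A'})^2\,w(dA)\,w(dA').$$
This is the squared $L^2(P\otimes P)$ norm of $\int u_A(\mathbf 1_A-P(A))^{\otimes2}\,w(dA)$. Hence $\|\cdot\|_P$ is monotone and subadditive, and $\|u\|_P\le\int u_Aq_A\,w(dA)$.

It is also the Hilbert–Schmidt norm of the positive operator on $L^2(w)$ with kernel $\sqrt{u_Au_{A'}}\operatorname{Cov}_P(\mathbf 1_A,\mathbf 1_{A'})$. Variances under $\mu$ and $\nu$ agree within a factor of two, so the two operators dominate each other up to that factor. Thus $\|u\|_\mu\asymp\|u\|_\nu$, and $\varsigma\le C\|b/q\|_\mu$.

Hoeffding's covariance identity and Jensen's inequality give
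$$\|1\|_\nu^2\ge L^{-2}\sum_{\ell,\ell'}\operatorname{Cov}(\phi_\ell,\phi_{\ell'})^2\ge1/N.$$
Let $\mathcal G=\{A:b_A\ge b_0,\ x_A\le1\}$, where $b_0$ is a large absolute constant. Since $q_A\le b_A/\sqrt n$ and $N\le\Lambda n$, (7) gives, for large $n$,
$$\|\mathbf 1_{\mathcal G^c}\|_\nu\le\frac{b_0^2}{n}+\frac m{\sqrt n}\le\frac1{2\sqrt N}.$$
Because $b_A/q_A\ge\sqrt n$, it follows that
$$\varsigma_0:=\|\mathbf 1_{\mathcal G}\,b/q\|_\mu\ge c\sqrt{n/N}\ge c',\qquad \varsigma\le C(\varsigma_0+b_0+m)\le C'\varsigma_0 .$$
Lemma D.1 now yields
$$0\le\mathbb ED\le C\epsilon\varsigma_0,\qquad \|D\|_2\le C\varsigma_0.\tag{8}$$

**Step 3: a large quadratic component.** Let $Q$ be the sum of the components of the Hoeffding decomposition of $D$ indexed by the pairs $\{Y_i,Y_{i'}\}$ with $i\in I$ and $i'\in J$. Then
$$Q=\sum_{i\in I,\ i'\in J}\kappa(Y_i,Y_{i'}),\qquad \kappa=\int\lambda_A\,(\mathbf 1_A-\mu(A))^{\otimes2}\,w(dA),$$
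where $\lambda_A$ is the expected mixed difference of $\psi_A$ in the bits $y=\mathbf 1_A(Y_i)$ and $y'=\mathbf 1_A(Y_{i'})$.

Write $\psi_A=|S_++y+y'|-|S_-+y-y'|$, where $S_\pm$ involve only the other bits. A direct calculation gives
$$\lambda_A=2\,\mathbb P(S_+=-1)+2\,\mathbb P(S_-=0)\in[0,4].$$
All these coefficients are nonnegative, so different slices cannot cancel.

The variable $S_-$ is an integer shift of a sum of independent Bernoulli variables. For $A\in\mathcal G$, its variance lies in $[b_A^2-2,b_A^2]$ and its mean is at most $b_A+1$ in absolute value. By (F3), $\lambda_A\ge c/b_A$ once $b_0$ is large. Equivalently, $n\lambda_A\ge cb_A/q_A$. Therefore
$$\|Q\|_2\asymp z:=n\|\kappa\|_{L^2(\mu\otimes\mu)}\ge c\varsigma_0\ge c'.$$

**Step 4: its fourth moment.** The kernel $\kappa$ is centred in each variable. In the expansion of $\mathbb EQ^4$, only terms in which every index repeats survive. Thus
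$$\mathbb EQ^4\le C\Big(n^4\|\kappa\|_2^4+n^3\,\mathbb E_x\big(\mathbb E_y\kappa(x,y)^2\big)^2+n^2\,\mathbb E\kappa^4\Big).$$
The kernel is positive semidefinite and bounded by $4$, so
$$\mathbb E_y\kappa(x,y)^2\le\kappa(x,x)\|\kappa\|_{\rm op}\le4\|\kappa\|_2.$$
Hence
$$\mathbb EQ^4\le C(z^4+z^3+z^2)\le C'z^4.\tag{9}$$

**Step 5: conclusion.** Since $Q$ is an orthogonal projection of $D$, Hölder's inequality gives
$$\|Q\|_2^2=\mathbb E[DQ]\le\|D\|_1^{1/2}\|D\|_2^{1/2}\|Q\|_4 .$$
Together with (8) and (9), this shows that $\|D\|_1\ge c\varsigma_0$, with $c$ independent of $\epsilon$. Choose $\epsilon$ so small that $\mathbb ED\le\|D\|_1/2$. The negative part then satisfies $\mathbb ED_-\ge\|D\|_1/4$, and
$$\mathbb P(D<0)\ge\frac{(\mathbb ED_-)^2}{\mathbb ED^2}\ge c.$$
Removing the conditioning gives $\mathfrak p\ge c_0(\Lambda)$. Lemma A.1 completes the proof. ∎

**Remark E.1 (Balanced slices).** Suppose that the slices have average variance at least $v$, and that each of their sublevel sets has volume in $\{0,1\}\cup[v,1-v]$. Then the conclusion holds with $N=L/v^2$ for all $L\le n^2$, with constants depending on $v$. Indeed, no set has $0<b_A<b_0$, so the terms containing $b_0$ disappear from Step 2. Also, (F3) gives $|\kappa|\le C/\sqrt n$. The bound in (9) becomes $C(z^4+z^3/\sqrt n+z^2/n)$, and $z\ge c\sqrt{n/L}\ge c/\sqrt n$ suffices. For $L>n^2$, the minimax lower bound already has order $\rho_{n,L}$.

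### E.2 Proof of Theorem 5

Let $h=1/k$ and $K=k^d$, and let $\Delta_1,\dots,\Delta_K$ be the integrals of $\Delta$ over the cubes. Write $P_h$ for averaging over cubes, and put $t=s\wedge1$. The fractional Poincaré inequality and interpolation give
$$\|\Delta-P_h\Delta\|_2\le Ch^t\|\Delta\|_{H^t}\le Ch^t\|\Delta\|_2^{1-t/s}.$$
So if $\|\Delta\|_2\ge C_2h^s$ with $C_2$ large, then
$$\sum_i\Delta_i^2=h^d\|P_h\Delta\|_2^2\ge\tfrac14h^d\|\Delta\|_2^2.\tag{10}$$
Put $\Xi=n\sum_i\Delta_i^2$ and $\ell_0=L\wedge K$. Our choice of $k$ ensures $nh^{2s+d}\ge\ell_0^{-1/2}$. Hence $\Xi\ge C_2^2/(4\sqrt{\ell_0})$.

The measure $w$ is uniform on $L$ independent random unions of cubes. For one such set $A$, we have $\Delta_A=\frac12\sum_i\eta_i\Delta_i$ with independent signs. The Paley–Zygmund inequality gives $\mathbb P(n\Delta_A^2\ge\Xi/8)\ge1/12$.

Call $A$ *central* if $\mu(A),\nu(A)\in[1/4,3/4]$. Each cube has mass at most $M/K$, so this fails with probability at most $8M/K$. For independent sets $A,A'$ and cube masses $\mu_i$,
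$$4\operatorname{Cov}_\mu(\mathbf 1_A,\mathbf 1_{A'})=\sum_i\mu_i\eta_i\eta_i'-\Big(\sum_i\mu_i\eta_i\Big)\Big(\sum_i\mu_i\eta_i'\Big).$$
This has second moment at most $C/K$, and the same holds under $\nu$. Hence $\mathbb E\operatorname{cor}(A,A')^2\le C/K$ and $\mathbb E\varsigma^2\le Cn/\ell_0$.

Let $u$ be the fraction of sets that are not central, so that $\mathbb Eu\le C/K\le C\sqrt{n/\ell_0}$. For $L\ge L_0$, the following two events hold together with probability at least $1-\alpha\beta/8$:

- at least $L/20$ of the sets are central and satisfy $n\Delta_A^2\ge\Xi/8$;
- $\varsigma+u\le C\sqrt{n/\ell_0}$.

On these events, Lemma D.1 gives $\mathbb ED\ge c\sqrt n\min(\Xi,\sqrt\Xi)$ and $\bar m\le C\,\mathbb ED+u$. The ratio $y=(\varsigma+u)/\mathbb ED$ is therefore at most $C/C_2$. By Chebyshev's inequality, $\mathbb P(D\le0)\le C(y+y^2)$. Taking $C_2$ large gives $\mathfrak p\le\alpha\beta/2$, and Lemma A.1 applies. Since $\|\Delta\|_2\ge\|\Delta\|_1$, both values of $r$ are covered. ∎

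### E.3 Proof of Corollary 6

For $L\le n$, apply Theorem 4 with $N=L/v^2$ and $\Lambda=v^{-2}$, and combine it with the minimax lower bound. For $L>n$ and $s\ge d/4$, the minimax bound alone has order $\rho_{n,L}$.

A random colouring satisfies $\mathbb E(1/4-\operatorname{Var}\phi)=1/(4K)$. By Markov's inequality, the scheme of Theorem 5 meets the variance condition for large $n$. This gives the upper bound. ∎

### E.4 Proof of Corollary 7

If almost every slice is constant almost everywhere, the test never rejects. Otherwise, let $\bar\phi$ denote a slice minus its mean. Choose a unit vector $e\in L^2(\mathcal X)$ with $\mathbb E\langle\bar\phi,e\rangle^2=2c_3>0$. Then
$$L_*^{-1/2}=\Big\|\frac1L\sum_\ell\bar\phi_\ell\otimes\bar\phi_\ell\Big\|_{\rm HS}\ge\frac1L\sum_\ell\langle\bar\phi_\ell,e\rangle^2 .$$
The last average lies in $[0,1]$, so it is at least $c_3$ with probability at least $c_3$. Apply Theorem 4 with $N=\Lambda=c_3^{-2}$.

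For the converse, draw an integer $i\ge1$ with probability proportional to $i^{-2}$, and then a random colouring at resolution $2^i$. Choose a dyadic $h\asymp(n/\log^4n)^{-1/(2s+d)}$. If $\|\Delta\|_r\ge C_2h^s$, then (10) and Khintchine's inequality give
$$\mathbb E_\phi\operatorname W_1(\phi_\#\mu,\phi_\#\nu)\ge\frac{c\,C_2\,h^{s+d/2}}{\log^2n}\ge c'C_2\,n^{-1/2}.$$
For large $C_2$, Lemma A.2 gives the required power. ∎
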